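# Polynomial-Time Escape from Local Minima for High-Dimensional Stochastic Gradient Flow and SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamical mean-field theory (DMFT) describes multi-pass stochastic gradient descent (SGD) and its diffusion model, the stochastic gradient flow (SGF), over a bounded number of epochs. It does not say how long the noise takes to drive the parameters out of a local minimum. We determine this time for single-index models with sample size proportional to the dimension $d$ and a possibly nonconvex loss whose derivative is asymptotically linear. Although the walls of the well have height of order $d$, the escape time is $d^{\alpha/2-1+o(1)}$. Here $\alpha>2$ is the moment threshold of a scalar stochastic Volterra equation built from the response function of the well. It is also the tail index of the training residuals. For SGF, $\alpha$ is finite at every temperature at which the well is stable. For single-sample SGD, it is finite exactly when the learning rate times the asymptotic curvature of the loss exceeds $2$. Thus, at small learning rates, SGF escapes in polynomial time and SGD does not.

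## 1 Introduction

A main reason to study the noise in SGD is that it can move the parameters out of minima where gradient flow would stop. The usual analysis replaces SGD by a diffusion and applies small-noise theory at fixed dimension (Freidlin and Wentzell, 2012; Xie et al., 2021; Mori et al., 2022). The escape time is then governed by the barrier around the minimum. For Langevin dynamics at fixed temperature, a barrier of order $d$ gives a time exponential in $d$.

A separate line of work lets the sample size $n$ and the dimension grow together. Nishiyama and Imaizumi (2026) derived DMFT equations for SGF with unbounded loss derivatives. Fan and Wang (2026) derived them for both SGF and SGD on every fixed time interval. In these equations the noise enters multiplicatively, through a Volterra equation for the prediction on one sample.

Two questions lie between these theories.

1. How long does a high-dimensional stochastic gradient method stay in a local minimum, and what determines that time?
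2. Does SGF still represent SGD on that time scale?

We answer both. The contributions are as follows.

- **An exact escape exponent.** The process leaves a stable well at time $d^{\alpha/2-1+o(1)}$. On every shorter polynomial time scale, macroscopic observables stay at their stationary values (Theorem 3.1). The height of the barrier does not enter the formula for $\alpha$.
- **Heavy tails from light-tailed data.** Between the scales $1$ and $\sqrt d$, the residuals follow a power law with the same index $\alpha$ (Theorem 3.2). One residual of order $\sqrt d$ is enough for an escape.
- **A separation between SGF and SGD.** At small learning rates, $\alpha<\infty$ for SGF and $\alpha=\infty$ for SGD. This occurs even for least squares, where their limiting loss curves coincide (Proposition 4.1).

Appendix A discusses related work.

**Notation.** $|\cdot|$ is the Euclidean norm of a vector or array, $\|\cdot\|$ is the operator norm, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-k})$ for every $k$. Quantities of that size are *negligible*. Integrands of stochastic integrals are evaluated at left limits.

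## 2 Setup

**SGD and SGF.** Let $X\in\mathbb R^{n\times d}$ have rows $x_i$, and let
$$\mathcal L(\theta)=\sum_{i=1}^nL(x_i^\top\theta;y_i)+\frac\lambda2|\theta|^2,\qquad \lambda\ge0 .$$
Put $\ell=\partial_rL$ and $\ell'=\partial_r\ell$. Write $\ell_i,\ell_i'$ for their values at $(x_i^\top\theta;y_i)$, and $e_i=x_i^\top\theta-y_i$ for the residual. At a fixed temperature $\tau>0$ we study
$$d\theta=-\lambda\theta\,dt-\sum_{i=1}^nx_i\ell_i\,dZ_i .\tag{2.1}$$
The $Z_i$ are independent copies of one of two processes.

- **SGF:** $Z(t)=t+\sqrt\tau B(t)$, with $B$ a Brownian motion.
- **SGD:** $Z(t)=\tau N(t/\tau)$, with $N$ a unit-rate Poisson process, which we call a clock.

The first is the SGF of Nishiyama and Imaizumi (2026), with their time divided by $n/d$. The second performs single-sample SGD steps with learning rate $\tau$ at Poisson times, with weight decay between steps. One epoch lasts time $\tau$.

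**Assumptions.**

**Assumption 2.1 (Data and loss).**

- The pairs $(x_i,y_i)$ are i.i.d., $x_i\sim\mathcal N(0,I_d/d)$, and $n/d\to\delta\in(0,\infty)$. The real label $y_i$ has bounded sub-Gaussian norm and may depend arbitrarily on $x_i$.
- There are $s,M>0$ such that, for all $r$ and all possible labels $y$,
$$|\ell'(r;y)|\le M,\qquad|\ell''(r;y)|\le M,\qquad|\ell(r;y)-s(r-y)|\le M .$$

Convexity is not assumed. One example is $L=\frac12(\phi(r)-y)^2$ with bounded labels, where $\phi(r)-r$ is any smooth function of compact support.

We call the dynamics *amplifying* if it is SGF, or if it is SGD with $\tau s>2$. In that case fix $e_0,s_0>0$, with $s_0>2/\tau$ for SGD, such that
$$\ell(r;y)/(r-y)\ge s_0\quad\text{whenever }|r-y|\ge e_0 .$$
Such a pair exists by Assumption 2.1.

Fix $\varrho>0$ and a deterministic center $\theta_c$ with $|\theta_c|=O(\sqrt d)$. Set $\operatorname{rad}\theta=|\theta-\theta_c|/\sqrt d$ and $\mathcal B=\{\operatorname{rad}\theta\le3\varrho\}$.

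**Assumption 2.2 (Stable well).** There is $\kappa>0$ such that, almost surely for large $n$, every $\theta\in\mathcal B$ satisfies the following.

(a) With $c_i=\ell_i'$, and also after any one $c_i$ is replaced by $0$ or by $s$,
$$2\lambda I+\sum_i\big(2c_i-\tau|x_i|^2c_i^2\big)x_ix_i^\top\succeq2\kappa I .\tag{2.2}$$

(b) If $\operatorname{rad}\theta\ge\varrho$, then $2\langle\theta-\theta_c,\nabla\mathcal L(\theta)\rangle\ge\tau\sum_i|x_i|^2\ell_i^2$.

(c) If the dynamics is amplifying, at least $\kappa n$ samples have $|e_i|\ge2e_0$.

Condition (a) is mean-square stability inside the ball. Condition (b) says that the mean radial motion points inward. Condition (c) keeps the noise from switching off. Section 4 verifies all three in examples.

The initial point $\theta^0$ is deterministic with $\operatorname{rad}\theta^0\le\varrho$, and
$$T_{\rm esc}=\inf\{t:\operatorname{rad}\theta(t)\ge2\varrho\}.$$
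By (a) and (b), $\mathcal L$ is $\kappa$-strongly convex on $\mathcal B$ and is minimized within radius $\varrho$. At radius $2\varrho$ it therefore exceeds that minimum by at least $\kappa\varrho^2d/2$.

## 3 Main Result

**The response function.** The *confined process* is (2.1) with normal reflection at $\partial\mathcal B$ (Tanaka, 1979). A jump that would leave $\mathcal B$ is projected back onto it.

The left side of (2.2) is concave in $c$, so (2.2) also holds for the secant slopes of $\ell$ between any two points of $\mathcal B$. Reflection does not increase distances. Hence, for two confined solutions driven by the same noise,
$$e^{2\kappa t}|\theta(t)-\tilde\theta(t)|^2\ \text{ is a supermartingale.}\tag{3.1}$$
Given the data, the confined process therefore has a unique stationary law $\pi_d$. Along the stationary process, solve
$$dJ=-\lambda J\,dt-\sum_i\ell_i'x_ix_i^\top J\,dZ_i,\qquad J(0)=I,$$
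and put $R_d(t)=d^{-1}\mathbb E[\operatorname{tr}J(t)\mid\text{data}]$.

This is the finite-dimensional counterpart of the DMFT response $R_\theta$. By (2.2), $|R_d(t)|\le e^{-\kappa t}$, and the $R_d$ are uniformly Lipschitz. So every sequence of dimensions has a subsequence along which $R_d$ converges uniformly to some $R$.

**The scalar equation.** Given $R$, define
$$Y(t)=R(t)-s\int_0^tR(t-u)\,Y(u)\,dZ(u),\tag{3.2}$$
$$\alpha=\sup\Big\{p\ge2:\ \limsup_{t\to\infty}\frac1t\log\mathbb E|Y(t)|^p<0\Big\}.\tag{3.3}$$
Equation (3.2) has the form of the DMFT equation for one prediction. The loss derivative is replaced by its slope at infinity, and the Gaussian field by an impulse.

**Main results.** In both theorems, Assumptions 2.1 and 2.2 are in force. The conclusions hold for almost every realization of the data, along every sequence of dimensions on which $R_d\to R$. Probabilities refer to the noise.

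**Theorem 3.1 (Escape time).**

(i) $\alpha>2$, and $\alpha<\infty$ if and only if the dynamics is amplifying.

(ii) In probability,
$$\frac{\log T_{\rm esc}}{\log d}\longrightarrow\frac\alpha2-1\ \in(0,\infty].$$

(iii) Let $0<b<\alpha/2-1$, and let $\Phi_d:\mathbb R^d\to\mathbb R$ be $d^{-1/2}$-Lipschitz. Then $\Phi_d(\theta(t))-\int\Phi_d\,d\pi_d\to0$ in probability, uniformly over integers $t\in[\log^2n,d^b]$.

**Theorem 3.2 (Tail index of the residuals).** For $0<\beta<1/2$, let $N_\beta$ be the largest value of $\#\{i:|e_i(t)|\ge n^\beta\}$ over $t<T_{\rm esc}\wedge3\lceil\log^2n\rceil$. Then
$$\mathbb EN_\beta=n^{1-\alpha\beta+o(1)}.$$
For $\alpha=\infty$ this means that $\mathbb EN_\beta$ is negligible.

**Comparison with earlier work.** The limit theorems of Nishiyama and Imaizumi (2026) and Fan and Wang (2026) fix the time horizon before $d$ grows, so they cannot detect an escape. Fan and Wang show that the limits for SGD and SGF both approach gradient flow as $\tau\to0$. Theorem 3.1 shows that the two dynamics nevertheless separate in polynomial time, however small the fixed $\tau$ is.

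**Proof sketch.** Let $v_i$ be the change in the trajectory caused by deleting sample $i$. The residual $e_i$ equals $x_i^\top v_i$ up to $O(\log n)$.

1. While every $|v_i|\le n^{1/2-\varepsilon}$, macroscopic quantities concentrate w.o.p. The rest of the system therefore stays typical during the polynomially rare events that matter (Appendix B).
2. Over a bounded window, the coordinates of $Xv_i$ are close in $\ell^p$, $p>2$, to independent solutions of scalar equations with kernel $R$ (Appendix C).
3. For $p<\alpha$, the $p$-th moment of $|v_i|$ contracts from one window to the next. For $p>\alpha$, it grows while $v_i$ stays aligned with $x_i$ (Appendices D–F).
4. The two estimates give escape probability $n^{1-\alpha/2+o(1)}$ per window of length $O(\log^2n)$ (Appendix G).

## 4 Applications and Special Cases

### 4.1 Linear regression

**Proposition 4.1.** Let $\ell(r;y)=r-y$, $\lambda=0$, $\delta>1$ and $\tau<2$. Let $y_i=x_i^\top\theta^*+z_i$, with $|\theta^*|=O(\sqrt d)$ and independent Gaussian noise of fixed positive variance. Then Assumption 2.2 holds with $\theta_c=\theta^*$ for all large $\varrho$, and $R_d$ converges. For SGD, $\alpha=\infty$. For SGF,
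$$\frac A\tau+2-\frac A2\le\alpha\le\frac A\tau+3,\qquad A=\frac{u^3}{2(u-1)(u-\delta)},\qquad u=1+\delta+\sqrt{1-\delta+\delta^2}.$$

For example, $A=3\sqrt3$ when $\delta=2$. At small $\tau$, SGF thus behaves as if the barrier had height $\frac A2\log d$, although its height is of order $d$.

### 4.2 Nonconvex losses

Take $\lambda=\delta\lambda_0$ and define the population risk
$$\mathcal R(\vartheta)=\mathbb EL(\sqrt d\,x^\top\vartheta;y)+\lambda_0|\vartheta|^2/2 .$$

**Proposition 4.2.** Under Assumption 2.1, let $\vartheta_c$ be a critical point of $\mathcal R$ with $|\vartheta_c|=O(1)$ and $\nabla^2\mathcal R(\vartheta_c)\succeq\kappa_0I$, where $\kappa_0>0$ does not depend on $d$. Suppose that one of the following holds:

- the labels contain independent additive Gaussian noise of fixed positive variance;
- the labels are bounded and $|\vartheta_c|$ is bounded away from zero.

Then there are $\varrho,\tau_0>0$ such that, for each $\tau\le\tau_0$ and all large $\delta$, Assumption 2.2 holds with $\theta_c=\sqrt d\,\vartheta_c$. For each such $\tau$, the same is true of a loss that agrees with $L$ except at large residuals and has $\tau s>2$.

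The theorems therefore cover spurious local minima as well as global ones. The last sentence of the proposition shows that SGD itself can escape in polynomial time.

## 5 Discussion

Mean-field theory treats each sample as a negligible part of the system. With multiplicative noise this stays true only for a polynomial time, and the single-sample equation of the theory determines that time.

The results have four limitations.

- They concern one index, Gaussian covariates and, for SGD, batch size one.
- They describe leaving the stable ball, and do not say where the process goes next.
- For nonlinear losses, $R$ is a subsequential limit of $R_d$. We do not prove that it solves a closed stationary DMFT system.
- The mechanism needs an unbounded loss derivative, so logistic regression is not covered.

## A Related Works

**High-dimensional limits.** Celentano et al. (2021) proved DMFT for gradient flow, and Paquette et al. (2025) derived Volterra equations for least-squares SGD. The form of (3.2) comes from the effective processes of Nishiyama and Imaizumi (2026) and Fan and Wang (2026). Our proofs do not use these limit theorems.

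**Heavy tails.** Power laws generated by multiplicative noise go back to Kesten (1973). Gürbüzbalaban et al. (2021) and Hodgkinson and Mahoney (2021) applied this mechanism to SGD at fixed dimension, where the index is described through products of random $d\times d$ matrices. Pavasovic et al. (2023) treated finite samples, and Jiao and Keller-Ressel (2024) treated homogenized SGD. Theorem 3.2 gives an exact index in the proportional limit, for nonlinear losses.

**Escape and stability.** Azizian et al. (2024) developed large deviations for SGD at fixed dimension. Nguyen et al. (2019) studied exit times when the gradient noise is assumed to be heavy-tailed. Here the tails are produced by the dynamics. Mean-square stability is analyzed by Mulayoff and Michaeli (2024), and moment growth rates at interpolating minima are used by Chemnitz and Engel (2024).

**Methods.** We use leave-one-out comparisons in the manner of El Karoui et al. (2013). Lemma B.2 adapts the coupling argument of Marton (1996) and its version for diffusions (Djellout et al., 2004).

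## B Preliminary Estimates

### B.1 Conventions and standard tools

Through Appendix G, $\theta$ denotes the confined process. It agrees with (2.1) before $T_{\rm esc}$ and has the same escape time. Let $\mathcal F_t$ be the filtration of the noise, and let $\tilde Z(t)=Z(t)-t$.

Fix $\varepsilon\in(0,1/10)$ and an integer $T\ge1$. Set
$$h=1/\lceil\sqrt{\log n}\rceil,\qquad t_\circ=\lceil(\log n)^{3/4}\rceil,\qquad t_*=\lceil\log^2n\rceil .$$
*Grid times* are the multiples of $h$ in $[0,4t_*]$. There are $n^{o(1)}$ of them. Constants $c,C$ may depend on the model and on moment orders. Other dependence is shown by a subscript.

We use three standard facts.

- **Martingale moments.** For $p\ge2$, the Burkholder–Davis–Gundy (BDG) inequality bounds the $L^p$ norm of a centered martingale above and below by constant multiples of the $L^p$ norm of the square root of its quadratic variation. Also, for predictable Hilbert-space-valued $f_j$ (Marinelli and Röckner, 2014),
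$$\mathbb E\sup_t\Big|\sum_j\int_0^tf_j\,d\tilde Z_j\Big|^p\le C\,\mathbb E\Big(\int\sum_j|f_j|^2dt\Big)^{p/2}+C\,\mathbb E\int\sum_j|f_j|^pdt .\tag{B.1}$$
- **Gaussian forms.** If $x\sim\mathcal N(0,I/d)$ is independent of $(a,U)$, then w.o.p. $|a^\top x|\le|a|n^{-1/2}\log n$ and $|x^\top Ux-d^{-1}\operatorname{tr}U|\le\|U\|n^{-1/2}\log n$.
- **Girsanov's theorem** (Léonard, 2012). Let $\mathbb Q$ have relative entropy $H<\infty$ with respect to the law of the noise. Under $\mathbb Q$, the Brownian motions have a predictable drift $\gamma$ with $\frac12\mathbb E_{\mathbb Q}\int|\gamma|^2dt=H$. In the Poisson case the clocks have predictable rates $\gamma_j/\tau$ with $\tau^{-1}\mathbb E_{\mathbb Q}\int\sum_j\psi(\gamma_j)\,dt=H$, where $\psi(\gamma)=\gamma\log\gamma-\gamma+1$.

The Gaussian estimates are applied in Lemmas B.1 and C.1, jointly over data and noise. By Markov's inequality and Borel–Cantelli, for almost all data they also hold w.o.p. over the noise alone, for every $T$.

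We fix such data, satisfying in addition Assumption 2.2 and
$$\|X\|\le C,\qquad\max_i\big||x_i|-1\big|\to0,\qquad\max_i|y_i|\le\log n,\qquad\sum_iy_i^2\le Cn .$$
In particular, $\sum_i(e_i^2+\ell_i^2)\le Cn$ on $\mathcal B$.

### B.2 Linear systems

For predictable slopes $|c_k|\le M$, consider
$$dV=-\lambda V\,dt-\sum_kc_kq_kx_k\,dZ_k,\qquad q_k=x_k^\top V,\qquad|V(0)|=1 .\tag{B.2}$$
Its drift has norm at most $C|V|$, and $\sum_k|c_kq_kx_k|^2\le C|V|^2$. By (B.1) and Grönwall's inequality, $V$ is bounded and equicontinuous in every $L^p$ on $[0,T]$, uniformly in $n$.

The *array* of the slopes is $E_{l,k}=\int_{(lh,(l+1)h]}c_k\,dZ_k$. The Euler scheme is
$$V^h_{l+1}=\Big((1-\lambda h)I-\sum_kE_{l,k}x_kx_k^\top\Big)V^h_l,\qquad V^h_0=V(0).$$
It freezes $V$ but not $c$, so the same estimates give
$$\sup_{t\le T}\mathbb E|V(t)-V^h_{\lfloor t/h\rfloor}|^2\le C_Th .\tag{B.3}$$

Suppose that $c$ satisfies (2.2). Then $e^{2\kappa t}|V|^2$ is a supermartingale. For $p>2$, the drift of $|V|^p$ is at most $-p\kappa|V|^p+C|V|^{p-4}\sum_kc_k^2q_k^4$. For SGF this is Itô's formula. For SGD it follows from $(1+a)^{p/2}\le1+pa/2+Ca^2$, valid for bounded $a\ge-1$. Since $\sum_kq_k^2\le C|V|^2$, Young's inequality gives
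$$\frac d{dt}\mathbb E|V|^p\le-\kappa\,\mathbb E|V|^p+C\,\mathbb E\max_k|c_kq_k|^p .\tag{B.4}$$

### B.3 Leaving out one sample

Let $\theta_{(j)}$ be the confined process with sample $j$ deleted. It is independent of $(x_j,y_j,Z_j)$. Put
$$v_j=\theta-\theta_{(j)},\qquad w_j=x_j^\top\theta_{(j)}-y_j,\qquad\text{so that}\qquad e_j=w_j+x_j^\top v_j .$$
Apart from reflection terms, which cannot increase $|v_j|$,
$$dv_j=-\lambda v_j\,dt-\sum_kc_kx_kx_k^\top v_j\,dZ_k-x_jf\,dZ_j,\qquad|f|\le s|w_j|+M .\tag{B.5}$$
Here $c_j=s$, and for $k\ne j$, $c_k$ is the secant slope of $\ell(\cdot;y_k)$ between the two predictions. We call these the *slopes of $v_j$*. They satisfy (2.2), and they still do so when $c_j$ is replaced by $0$. Assumption 2.1 gives
$$|(c_k-s)\,x_k^\top v_j|\le2M .\tag{B.6}$$

Let $\zeta=\inf\{t:\max_j|v_j(t)|\ge n^{1/2-\varepsilon}\}$.

**Lemma B.1.** W.o.p. the following hold on $[0,4t_*]$ for all $j$.

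(i) $|w_j|\le3\log n$, and no clock rings more than $\log^3n$ times.

(ii) For each grid time $t$, $\sup_{[t,t+T]}|v_j|\le n^{\varepsilon/2}(|v_j(t)|+\log n)$.

(iii) Before $\zeta$, $\operatorname{rad}\theta\le1.1\varrho$, and neither $\theta$ nor $\theta_{(j)}$ is reflected.

Moreover, if $\Omega_1$ is the event in (i), then for every $k\ge2$ and $t+u\le4t_*$,
$$\mathbb E\Big[\mathbf 1_{\Omega_1}\sup_{[t,t+u]}|v_j|^k\,\Big|\,\mathcal F_t\Big]\le Ce^{Cu}\big(|v_j(t)|+\log n\big)^k .\tag{B.7}$$

*Proof.* W.o.p. the path of $\theta_{(j)}$ is covered by $n^C$ unit balls, obtained by sampling it on a polynomially fine time grid and at its jumps. The centers have norm $O(\sqrt d)$ and are independent of $x_j$. Gaussian and Poisson tail bounds give (i).

Apply Itô's formula and (B.1) to $|v_j|^2+\log^2n$, stopped when (i) first fails. Since $|f|\le C\log n$ until then, this gives (B.7). Markov's inequality gives (ii).

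By Assumption 2.2(b), $|\theta-\theta_c|^2$ has nonpositive drift where $\operatorname{rad}\theta\ge\varrho$. Before $\zeta$, and while (i) holds, $\max_k|\ell_k|\le Cn^{1/2-\varepsilon}$. The stopped martingale part therefore has jumps at most $Cn^{1-\varepsilon}$ and predictable variation at most $Ct_*n^{2-2\varepsilon}$. By (B.1) it is $o(n)$ w.o.p. This bounds every excursion above radius $\varrho$, and (iii) follows. ∎

### B.4 Concentration in the absence of large residuals

Let $D$ be the array of the slopes $\ell_k'$ along $\theta$.

**Lemma B.2.** Let $t_0\le t_1$ be grid times, and condition on $\mathcal F_{t_0}$. Let $\Phi$ be a $1$-Lipschitz function of $\theta(t_1)$ and of the entries of $D$ between $t_0$ and $t_1$. Let $\mathcal G$ be the event that, on $[t_0,t_1]$, $\max_k|\ell_k|\le Cn^{1/2-\varepsilon}$ and no clock rings more than $\log^3n$ times. For large $n$,
$$\mathbb P\big(\mathcal G,\ |\Phi-\mathbb E\Phi|>n^{1/2-\varepsilon/5}\big)\le2\exp(-n^{\varepsilon/2}).$$

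*Proof.* Suppose that $\mathcal G\cap\{\Phi-\mathbb E\Phi>n^{1/2-\varepsilon/5}\}$ has probability $e^{-H}$ with $H\le n^{\varepsilon/2}$. Let $\mathbb Q$ be the law conditioned on this event. Its relative entropy is $H$.

Under $\mathbb Q$ we construct a noise $\hat Z$ with the original law. For SGF, subtract the Girsanov drift. For SGD, keep each ring with probability $\min(1,1/\gamma_j)$ and add rings at rate $(1-\gamma_j)_+/\tau$. Let $\hat\theta$ be the confined process driven by $\hat Z$ from $\theta(t_0)$, and put $v=\theta-\hat\theta$.

Set $a_j=|\ell_j|(|x_j^\top v|+|\ell_j|)$. Both processes lie in $\mathcal B$, so $|a|\le Cn^{1-\varepsilon}$ under $\mathbb Q$. Expanding the square shows that the drift of $|v|^2$ exceeds its value under identical noise by at most
$$C\sum_ja_j|\gamma_j|\le C|a|(1+|\gamma|^2)\qquad\text{for SGF},$$
$$C\sum_ja_j|\gamma_j-1|\le C|a|\Big(1+\sum_j\psi(\gamma_j)\Big)\qquad\text{for SGD}.$$
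The second line uses $b|\gamma-1|\le C(b^2+\psi(\gamma))$ for $b\in[0,1]$. The drift under identical noise is nonpositive by (2.2). Hence
$$\sup_t\mathbb E_{\mathbb Q}|v(t)|^2\le Cn^{1-\varepsilon}(t_*+H)\le Cn^{1-\varepsilon/2}.$$

Next, $D-\hat D$ is the sum of the arrays $\int(\ell_k'-\hat\ell_k')\,d\hat Z_k$ and $\int\ell_k'\,d(Z_k-\hat Z_k)$. The first has mean square norm at most $Ct_*n^{1-\varepsilon/2}$. For SGF the second has mean norm at most $C\sqrt H$.

For SGD, the squared norm of the second array is at most $C$ times the total number of unmatched rings times the largest number at one clock. These two numbers have means at most $C\sqrt n(t_*+H)$ and $C\log^3n$. By Cauchy–Schwarz, its mean norm is at most $n^{1/4+\varepsilon/4+o(1)}$.

Altogether $\mathbb E_{\mathbb Q}\Phi-\mathbb E\Phi\le n^{1/2-\varepsilon/4+o(1)}$, a contradiction. The same argument applies to $-\Phi$. ∎

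## C Reduction to Scalar Equations

### C.1 The propagator seen by one sample

For an array $E$ and $l\le m\le l+T/h$, define
$$U^j_{m,l}(E)=\prod_{l\le i<m}\Big((1-\lambda h)I-\sum_{k\ne j}E_{i,k}x_kx_k^\top\Big),$$
with later factors on the left. Let $U_{m,l}$ be the product with no sample omitted. Arrays are always restricted to the time window under discussion.

Call $E$ *bounded* if its entries are at most $\log n$ in absolute value. All these products then have norm at most
$$\Lambda=(\log n)^{2T/h}=\exp\big(O_T(\sqrt{\log n}\,\log\log n)\big)=n^{o(1)}.$$
Call a bounded array *$j$-flat* if, for all $l\le m$ in the window and all $k\ne j$,
$$|x_k^\top U^j_{m,l}x_j|+|x_j^\top U^j_{m,l}x_k|\le\Lambda^2n^{-1/2}.$$

If $E$ is $j$-flat and $E'$ is bounded, then
$$\big|\big(U^j_{m,l}(E')-U^j_{m,l}(E)\big)x_j\big|+\big|x_j^\top\big(U^j_{m,l}(E')-U^j_{m,l}(E)\big)\big|\le\Lambda^4n^{-1/2}|E'-E| .\tag{C.1}$$
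To see this, telescope the difference, keeping the factors with $E$ next to $x_j$. In each term, one row of $E'-E$ multiplies entrywise a vector whose entries are at most $\Lambda^2n^{-1/2}$.

Telescoping in the Frobenius norm shows similarly that $d^{-1}\operatorname{tr}U_{m,l}$ is $\Lambda^4n^{-1/2}$-Lipschitz on bounded arrays.

Let $D^{(j)}$ be the array of the slopes $\ell_k'$ along $\theta_{(j)}$, with the entries of sample $j$ set to zero.

**Lemma C.1.** There are deterministic numbers $\hat R_{m,l}$ such that $\hat R_{m,l}=R((m-l)h)+o(1)$ uniformly for $lh\ge t_\circ$, and such that the following holds w.o.p. For every $j$ and every window of length at most $T$ that ends before $\zeta$, the array $D$ is bounded, $D^{(j)}$ is $j$-flat, and
$$|D-D^{(j)}|\le n^{1/2-3\varepsilon/4},\qquad\big|x_j^\top U^j_{m,l}(D^{(j)})x_j-\hat R_{m,l}\big|\le n^{-\varepsilon/6}.$$

*Proof.* Boundedness follows from Gaussian or Poisson tails. The matrices $U^j_{m,l}(D^{(j)})$ are independent of $x_j$. The Gaussian estimates therefore give flatness. They also show that the quadratic form equals $d^{-1}\operatorname{tr}U_{m,l}(D^{(j)})$ up to $n^{-1/2+o(1)}$.

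Before $\zeta$, the two vectors of slopes differ in norm by at most $Cn^{1/2-\varepsilon}$. So (B.1) gives the bound on $|D-D^{(j)}|$, and we may replace $D^{(j)}$ by $D$ in the trace.

Extend $d^{-1}\operatorname{tr}U_{m,l}$ from the bounded arrays to a function $\Phi$ with the same Lipschitz constant and with $|\Phi|\le\Lambda$. Put $\hat R_{m,l}=\mathbb E\Phi(D)$. Lemma B.2 with $t_0=0$ gives the last displayed bound.

To identify $\hat R$, couple $\theta$ with the stationary process through the same noise. By (3.1), for $lh\ge t_\circ$ this changes $\mathbb E\Phi$ by at most $C_T\Lambda^4e^{-\kappa t_\circ}=o(1)$. In stationarity, (B.3) applied to each basis vector gives $\mathbb E\Phi=R_d((m-l)h)+o(1)$. ∎

Let $\Omega$ be the event on which the conclusions of Lemmas B.1 and C.1 hold. Define
$$\sigma=\text{the first grid time at which }\max_j|v_j|\ge n^{1/2-2\varepsilon}.$$
A grid time $t$ is *good* if $t<\sigma$ and $\mathbb P(\Omega^c\mid\mathcal F_t)\le1/n$. By Markov's inequality, w.o.p. every grid time before $\sigma$ is good. On $\Omega$, a grid time $t\le3t_*$ with $t<\sigma$ satisfies $t+T<\zeta$, by Lemma B.1(ii).

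### C.2 The reduction

For a deterministic continuous input $g$, let $Y^g$ solve
$$Y^g(t)=g(t)-s\int_0^tR(t-u)\,Y^g(u)\,dZ(u).\tag{C.2}$$

**Proposition C.2.** Fix $p>2$ and a sample $i$. Condition on $\mathcal F_{t_0}$ at a good time $t_0\in[t_\circ,3t_*]$, and move the time origin to $t_0$. Let $V$ solve (B.2) with the slopes of $v_i$. The following hold uniformly in $i$, $t_0$, the past, and $t\le T$.

(a) Suppose that $|v_i(0)|\ge\log^2n$ and $V(0)=v_i(0)/|v_i(0)|$. Then
$$\mathbb E\Big[\mathbf 1_\Omega\big|V(t)-v_i(t)/|v_i(0)|\big|^p\Big]=o(1),\qquad\sum_j\mathbb E|q_j(t)-Y_j(t)|^p=o(1),$$
where $Y_j$ solves (C.2) with noise $Z_j$ and a deterministic input $g_j$.

(b) If $V(0)=x_i/|x_i|$, then $\|q_i(t)-Y(t)\|_p=o(1)$, where $Y$ solves (3.2) with noise $Z_i$.

(c) In either case, let $V^\circ$ start from $V(0)$ and solve (B.2) with $c_i$ replaced by $0$. Then $\mathbb E\max_{k\ne i}|x_k^\top(V-V^\circ)(t)|^p=o(1)$.

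*Proof.* **Step 1: the forcing is small.** On $\Omega$ there is no reflection in the window, and $|f|\le C\log n$ in (B.5). Dividing by $|v_i(0)|$ and applying Grönwall's inequality gives the first claim in (a).

**Step 2: isolating one sample.** Let $E$ be the array of the slopes of $v_i$. As in Lemma C.1, with probability $1-o(1)$ it is bounded and $|E-D|\le n^{1/2-3\varepsilon/4}$. We work on this event and on $\Omega$.

Write $q^h_{l,j}=x_j^\top V^h_l$. Separating sample $j$ in the Euler scheme gives the identity
$$V^h_m=U^j_{m,0}(E)V(0)-\sum_{l<m}U^j_{m,l+1}(E)\,x_j\,E_{l,j}\,q^h_{l,j}.\tag{C.3}$$
Multiply by $x_j^\top$, and use (C.1) to replace $E$ by $D^{(j)}$ in the products. Since $|E_{l,j}q^h_{l,j}|\le n^{o(1)}$, Lemma C.1 gives, for all $j$ and $m$,
$$\xi^h_{m,j}:=q^h_{m,j}+\sum_{l<m}\hat R_{m,l+1}E_{l,j}q^h_{l,j}=x_j^\top U^j_{m,0}(D^{(j)})V(0)+O(n^{-\varepsilon/7}).\tag{C.4}$$

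**Step 3: the input is nearly deterministic.** By (C.1), the function $E'\mapsto x_j^\top U^j_{m,0}(E')V(0)$ is $\Lambda^4n^{-1/2}$-Lipschitz on $j$-flat arrays. Extend it to all arrays with the same constant. Its values at $D^{(j)}$ and at $D$ differ by $o(1)$. By Lemma B.2 and a union bound, with probability $1-o(1)$ all the $\xi^h_{m,j}$ are within $o(1)$ of deterministic numbers.

Now put
$$\xi_j(t)=q_j(t)+\int_0^tR(t-u)\,c_jq_j\,dZ_j,\qquad g_j(t)=\mathbb E\xi_j(t).$$
By (B.1), (B.3) and $\hat R=R+o(1)$, we have $\mathbb E|\xi(t)-\xi^h_{\lfloor t/h\rfloor}|^2=o(1)$. All moments of $|\xi(t)|$ are bounded. Hence $\max_j|\xi_j(t)-g_j(t)|\to0$ in every $L^k$. Because $p>2$,
$$\sum_j\mathbb E|\xi_j-g_j|^p\le\mathbb E\Big[|\xi-g|^2\max_j|\xi_j-g_j|^{p-2}\Big]=o(1).\tag{C.5}$$

**Step 4: conclusion.** In case (a), Step 1 and (B.6) show that $\max_j|(c_j-s)q_j|\to0$ in probability. The interpolation used in (C.5) then gives $\sum_j\mathbb E|(c_j-s)q_j|^p=o(1)$. Thus $q_j$ solves (C.2) with input $g_j$, up to errors whose $p$-th moments have sum $o(1)$. Apply (B.1), sum over $j$, and use Grönwall's inequality. This proves (a).

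In case (b), $c_i=s$ exactly. Equation (C.4) and Lemma C.1 give $g_i=R+o(1)$, and Grönwall's inequality applies again.

For (c), take $j=i$ in (C.3). The first term is the Euler scheme for $V^\circ$. By flatness and (C.1), the second term has inner product $O(n^{-\varepsilon/2})$ with every $x_k$, $k\ne i$. Conclude by (B.3) and the moment bounds. ∎

## D The Exponent $\alpha$

**Lemma D.1.** We have $\|Y(t)\|_2\le e^{-\kappa t}$ and $\alpha>2$. For SGD with $\tau s\le2$, $\alpha=\infty$.

*Proof.* By (B.7), the time $t_\circ$ is good w.o.p. Apply Proposition C.2(b) there. Since $\mathbb E|V(t)|^2\le e^{-2\kappa t}$, the first bound follows. Grönwall's inequality gives $\|Y(t)\|_4\le Ce^{Ct}$. Interpolation then gives exponential decay in $L^p$ for some $p>2$.

For SGD with $\tau s\le2$, condition also on the whole path $Z_i$. This does not change the other clocks. Between rings of clock $i$, $e^{2\kappa t}|V|^2$ is a supermartingale, by (2.2) with $c_i=0$. Each ring applies $I-\tau sx_ix_i^\top$, which has norm at most $1+o(1)$. Since $Y$ is a function of $Z_i$, we obtain $|Y(t)|\le e^{-\kappa t}$ almost surely. ∎

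**Lemma D.2.** Let $g$ be a deterministic input and let $m=\mathbb EY^g$.

(a) If $2<p<\alpha$, then
$$\mathbb E|Y^g(t)|^p\le C|m(t)|^p+C\int_0^te^{-c(t-u)}|m(u)|^p\,du .$$

(b) If $p>\alpha$ and $a,\Gamma_0>0$, there is $T$ such that every input with $|m|\ge a$ on $[0,a]$ satisfies $\sup_{t\le T}\|Y^g(t)\|_p\ge\Gamma_0$.

*Proof.* Let $Y(t,u)$ be the copy of $Y(t-u)$ built from the noise after time $u$. Subtracting the equation for $m$ from (C.2) and iterating gives
$$Y^g(t)-m(t)=\sum_{k\ge1}(-s)^k\!\!\int\limits_{0<u_1<\dots<u_k\le t}\!\!R(t-u_k)\cdots R(u_2-u_1)\,m(u_1)\,d\tilde Z(u_1)\,dZ(u_2)\cdots dZ(u_k).$$
The series converges in $L^2$. Its kernels are deterministic, so the integral over $u_1$ may be taken last. This yields the backward Itô integral
$$Y^g(t)-m(t)=-s\int_0^tY(t,u)\,m(u)\,d\tilde Z(u).\tag{D.1}$$
Part (a) follows from (B.1) in reversed time, the exponential decay of $\|Y\|_p$, and the inequalities of Minkowski and Hölder.

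For (b), define for $t\ge a$
$$\varphi(t)=\Big\|\Big(\int_0^aY(t,u)^2\,d[Z](u)\Big)^{1/2}\Big\|_p .$$
The lower BDG inequality in (D.1) gives $\|Y^g(t)\|_p\ge ca\,\varphi(t)$. It remains to show that $\varphi$ is unbounded.

Suppose that it is bounded. Apply (D.1) with $g=R$, for which $|m(u)|\le e^{-\kappa u}$. Splitting $[0,t]$ into intervals of length $a$ and using the upper BDG inequality gives $\sup_t\|Y(t)\|_p<\infty$. Interpolation with Lemma D.1 then gives exponential decay in $L^{p'}$ for all $p'<p$. This contradicts $p>\alpha$. ∎

## E Moments below $\alpha$

**Proposition E.1.** For $2<p<\alpha$, uniformly in $i$,
$$\mathbb E\sup_{t\le\sigma\wedge3t_*}|v_i(t)|^p\le n^{o(1)},\qquad\mathbb P(\sigma\le3t_*)\le n^{1-p(1/2-2\varepsilon)+o(1)}.\tag{E.1}$$

*Proof.* In the setting of Proposition C.2(a), let $m_j=\mathbb EY_j$. Mean-square contraction gives
$$\Big(\sum_j|m_j(t)|^p\Big)^{1/p}\le|\mathbb Eq(t)|+o(1)\le Ce^{-\kappa t}+o(1).$$
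By Lemma D.2(a), $\sum_j\mathbb E|q_j(t)|^p\le Ce^{-ct}+o(1)$. By (B.4), $\mathbb E|V(T)|^p\le Ce^{-cT}+o(1)$, with $c$ and $C$ independent of $T$. Choose $T$ so that this is at most $1/4$ for large $n$.

At every good time $t\in[t_\circ,3t_*]$ we then have
$$\mathbb E\big[\mathbf 1_\Omega|v_i(t+T)|^p\mid\mathcal F_t\big]\le\tfrac12|v_i(t)|^p+C_T\log^{2p}n .$$
The last term covers the case $|v_i(t)|<\log^2n$, by (B.7). Negligible events can be ignored, because $|v_i|\le C\sqrt n$.

Let $t_k=t_\circ+kT$ and $a_k=\mathbb E[|v_i(t_k)|^p;\,t_k<\sigma]$. Then $a_{k+1}\le a_k/2+n^{o(1)}$. Also $a_0\le n^{o(1)}$ by (B.7), since $e^{Ct_\circ}=n^{o(1)}$. Applying (B.7) on $[0,t_\circ]$ and on each $[t_k,t_{k+1}]$ proves the first bound. Markov's inequality and a union bound over $i$ give the second. ∎

From now on $\varepsilon$ is small enough that $\mathbb P(\sigma\le3t_*)\le n^{-c}$. This is possible because $\alpha>2$.

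## F Growth of a Single Residual

Say that sample $i$ is *$K$-aligned* if
$$\log^2n\le|v_i|\le K|x_i^\top v_i| .$$
On $\Omega_1$ this implies $|v_i|\le2K|e_i|$ for large $n$.

### F.1 Moments above $\alpha$

**Proposition F.1.** Suppose that $\alpha<\infty$. There is $K_1$ such that, for all $K\ge K_1$ and $p\in(\alpha,\alpha+1]$, the following holds with a suitable $T$. If sample $i$ is $K$-aligned at a good time $t_0\in[t_\circ,3t_*]$, there is an $\mathcal F_{t_0}$-measurable grid time $t_1\in(t_0,t_0+T]$ with
$$\mathbb E\big[|v_i(t_1)|^p\,\mathbf 1\{i\text{ is }K\text{-aligned at }t_1\}\mid\mathcal F_{t_0}\big]\ge2|v_i(t_0)|^p .$$

*Proof.* Use Proposition C.2(a), with time origin $t_0$. We have $|q_i(0)|\ge1/K$ and $|\frac d{dt}\mathbb Eq_i|\le C$. So $|\mathbb EY_i|\ge a$ on $[0,a]$ for some $a=a(K)>0$.

By Lemma D.2(b), we can choose $T$ so that $\Gamma=\sup_{t\le T}\|Y_i(t)\|_p$ exceeds any prescribed $\Gamma_0\ge4$. Since $q_i$ is equicontinuous in $L^p$, there is a grid time $t_1>0$ at which $W=Y_i(t_1)$ satisfies $\|W\|_p\ge\Gamma/2$.

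Write $V=V^\circ+V^\bullet$, with $V^\circ$ as in Proposition C.2(c). Conditionally on $Z_i$, the process $|V^\circ|^2$ is a supermartingale. Since $W$ is a function of $Z_i$,
$$\mathbb E\big[|W|^p;\ |V^\circ(t_1)|\le2\big]\ge\tfrac34(\Gamma/2)^p .\tag{F.1}$$

The process $V^\bullet$ starts at $0$ and solves the equation of $V^\circ$ with the extra term $-sq_ix_i\,dZ_i$. The derivation of (B.4), with Young's inequality for this term, gives
$$\frac d{dt}\mathbb E|V^\bullet|^p\le-\frac\kappa2\mathbb E|V^\bullet|^p+C\,\mathbb E\max_{k\ne i}|x_k^\top V^\bullet|^p+C\,\mathbb E|q_i|^p .$$
By Proposition C.2(c), $\|V^\bullet(t_1)\|_p\le C\Gamma$. The constant does not depend on $K$, $T$ or $p\in(\alpha,\alpha+1]$.

Let $\bar v=v_i(t_1)/|v_i(0)|$ and $\eta=|\bar v-V(t_1)|+|x_i^\top\bar v-W|$. Then $\|\eta\mathbf 1_\Omega\|_p=o(1)$. Consider the event
$$\Omega\cap\big\{|V^\circ(t_1)|\le2,\ \ |V^\bullet(t_1)|+2\le K|W|/4,\ \ \eta\le|W|/4,\ \ |W|\ge4\big\}.$$
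On it, sample $i$ is $K$-aligned at $t_1$, and $|\bar v|\ge|W|/2$.

Restricting (F.1) to this event loses at most $(C\Gamma/K)^p+4^p+o(1)$. Here $\Omega^c$ contributes $o(1)$ because $W$ is $L^p$-close to $q_i(t_1)$, whose moments are bounded. Hence
$$\mathbb E\big[|\bar v|^p;\ i\text{ is }K\text{-aligned at }t_1\big]\ge2^{-p}\Big(\tfrac34(\Gamma/2)^p-(C\Gamma/K)^p-4^p-o(1)\Big).$$
Choose $K_1$ large, and then $\Gamma_0$ large. ∎

### F.2 Starting and completing an escape

In this subsection the dynamics is amplifying. We do not assume $\alpha<\infty$.

Fix $i$. Write $e=e_i$ and $w=w_i$, and let $u$ be the component of $v_i$ orthogonal to $x_i$. A *kick* of length $\Delta\le1$ is the following change of law on an interval of that length.

- For SGF, add the drift $-1/\Delta$ to $Z_i$.
- For SGD, condition clock $i$ to ring exactly once.

Kicks do not change the law of $\theta_{(i)}$. Under the law $\mathbb Q$ given by $k$ successive kicks, the density has second moment at most $e^{Ck/\Delta}$. By Cauchy–Schwarz, every event $\mathcal A$ satisfies
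$$\mathbb P(\mathcal A)\ge e^{-Ck/\Delta}\,\mathbb Q(\mathcal A)^2 .\tag{F.2}$$

**Lemma F.2.** There is $\gamma>0$ with the following property. Let $K\ge1$ and $\omega>0$. Suppose that a kick starts with $\operatorname{rad}\theta<2.5\varrho$, $|e|\ge e_0$ and $\max(|u|,|w|)\le K|e|$. Then, with $\mathbb Q$-probability at least $1-C_K(\Delta+\omega^2/e^2)$, one of the following occurs:

1. $\operatorname{rad}\theta$ reaches $2.5\varrho$;
2. $w$ oscillates by more than $\omega$;
3. at the end, $|e|$ has grown by a factor of at least $1+\gamma$, and $|u|\le K|e|$.

*Proof.* The ring, or the added drift, acts along $x_i$. By itself it fixes $u$ and maps $e$ to a value $F(e)$. For SGD, $F(e)=e-\tau|x_i|^2\ell(e+y_i;y_i)$. For SGF, $F$ is the time-one flow of $\dot e=|x_i|^2\ell(e+y_i;y_i)$. By the choice of $s_0$, there is $\gamma>0$ such that $|F(e)|\ge(1+2\gamma)|e|$ whenever $|e|\ge e_0$.

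Suppose first that $|v_i|<\varrho\sqrt d/4$ initially. Then $\theta_{(i)}$ is reflected during the kick with probability at most $C\Delta$. Until this reflection or outcome 1 or 2 occurs, (B.5) holds and $w$ moves by at most $\omega$.

The terms of (B.5) other than the ring or added drift have coefficients of size $C(|u|+|e|+|w|+1)$. The map $F$ is Lipschitz, and the added drift has Lipschitz constant $C/\Delta$. By Grönwall's inequality, on the event that none of these three interruptions occurs, the final pair differs from $(F(e),u)$ by at most $C_K(\Delta e^2+\omega^2)$ in mean square.

If instead $|v_i|\ge\varrho\sqrt d/4$, then $e^2\ge c_Kd$. The same bound then follows from (2.1), because the other terms move $\theta$ and $\theta_{(i)}$ by $O(\sqrt{\Delta d})$ in $L^2$.

By Chebyshev's inequality, the error is at most $\gamma|e|$ outside an event of the stated probability. This gives outcome 3, since $K+\gamma\le K(1+\gamma)$. ∎

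Define two events.

- $\mathcal E$: $\operatorname{rad}\theta\ge2.5\varrho$ at some time in $[t_*,3t_*]$.
- $\mathcal A_\beta$: at some grid time in $[t_*,2t_*]$, some sample $i$ is $K$-aligned with $|v_i|\ge n^\beta$.

On $\Omega$, the event $\mathcal E$ implies $\sigma\le3t_*$.

**Lemma F.3.** There is $K_0$ such that the following hold for $K\ge K_0$.

(a) Let $\mathcal S_i$ be the event that $|v_i(t_*)|\le K_0$ and sample $i$ is $K$-aligned at $t_*+h$. Then $\sum_i\mathbb P(\mathcal S_i)\ge n^{1-o(1)}$.

(b) For $0\le\beta<1/2$, up to a negligible error, $\mathbb P(\mathcal E)\ge c_K\,n^{-C_K(1/2-\beta)}\,\mathbb P(\mathcal A_\beta)$.

*Proof.* (a) Regard all of sample $i$ as a forcing term in the equation for $v_i$. By (2.2) with $c_i=0$,
$$\frac d{dt}\mathbb E|v_i|^2\le-\kappa\,\mathbb E|v_i|^2+C\,\mathbb E\ell_i^2 .$$
Hence $\sum_i\mathbb E|v_i|^2\le Cn$ at all times.

With probability $1-o(1)$, no process is reflected during $[t_*,t_*+h]$. Up to the first reflection, Doob's inequality bounds the mean squared oscillations of $e_i$ and of $v_i$ on this interval, summed over $i$, by $Chn$. The same bound then holds for $w_i=e_i-x_i^\top v_i$.

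Put $\omega=h^{1/4}$, and take a large constant $K'$. Call $i$ *ready* if

- $|e_i|\ge2e_0$ and $|e_i|+|v_i|\le K'$ at time $t_*$, and
- given $\mathcal F_{t_*}$, the oscillation of $w_i$ on $[t_*,t_*+h]$ exceeds $\omega$ with probability at most $0.1$.

By Assumption 2.2(c) and Markov's inequality, the expected number of ready samples is at least $cn$.

To a ready sample apply $k=\lceil C\log\log n\rceil$ kicks of length $h/k$. As long as outcome 3 occurs, $|e|$ grows geometrically. So the failure probabilities in Lemma F.2 sum to $O(h+\omega^2)=o(1)$. Thus, with $\mathbb Q$-probability at least $1/2$, either $\mathcal E$ occurs, or at time $t_*+h$ we have $|e|\ge\log^3n$ and $|u|\le C_{K'}|e|$.

Since $k^2/h=o(\log n)$, inequality (F.2) gives this event conditional $\mathbb P$-probability $n^{-o(1)}$. On $\Omega_1$, its second alternative implies $\mathcal S_i$ once $K_0$ is large. Now sum over $i$ and use $\mathbb P(\mathcal E)\le n^{-c}$.

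(b) Start at the first time that witnesses $\mathcal A_\beta$. Take $\omega=6\log n$, so that outcome 2 implies failure of $\Omega_1$. While the bound on $w$ holds, Lemma F.2 applies with constant $2K$, and $\omega/|e|=o(1)$.

Fix a small $\Delta=\Delta(K)$. By (F.2), on each successive interval of length $\Delta$, one of the three outcomes occurs with conditional $\mathbb P$-probability at least $c_K$. Since $|e|\le C\sqrt n$ on $\mathcal B$, outcome 3 can occur at most $C(1/2-\beta)\log n+C_K$ times in a row. The total duration is $o(t_*)$, and the claim follows. ∎

## G Proofs of Theorems 3.1 and 3.2

**Proof of Theorem 3.1(i).** By Lemma D.1, it remains to show that $\alpha<\infty$ in the amplifying case. Lemma F.3(a) gives $\mathbb P(\mathcal A_0)\ge n^{-o(1)}$, so Lemma F.3(b) gives $\mathbb P(\mathcal E)\ge n^{-C}$. If $\alpha$ were infinite, this would contradict (E.1). ∎

**Proof of Theorem 3.2.** At any time, at most $Cn^{1-2\beta}$ residuals exceed $n^\beta$. On $\Omega_1$, each such residual requires $|v_i|\ge n^\beta/4$. So (E.1) gives, for $2<p<\alpha$,
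$$\mathbb EN_\beta\le n^{1-p\beta+o(1)}+n^{1-2\beta}\,n^{1-p(1/2-2\varepsilon)+o(1)}.$$
Since $\beta<1/2$, the first term dominates for small $\varepsilon$. Letting $p\uparrow\alpha$ proves the upper bound.

For the lower bound, assume $\alpha<\infty$ and fix $K=\max(K_0,K_1)$. Take $p>\alpha$ close to $\alpha$, and $\varepsilon<\beta$ small, so that
$$\beta(p-2)+1-\alpha(1/2-2\varepsilon)<0 .\tag{G.1}$$

For each $i$, on the event $\mathcal S_i$, iterate Proposition F.1 from time $t_*+h$. Let $\Xi_{i,k}$ be $|v_i|^p$ times the indicator of $K$-alignment after $k$ iterations. Set $\Xi_{i,k}=0$ off $\mathcal S_i$. Stop at the first index $\nu_i$ at which one of the following happens:

- alignment fails;
- alignment holds and $|v_i|\ge2Kn^\beta$, which we call a *success*;
- neither of these occurs, but the current time is not good.

The stopped sequence $2^{-k}\Xi_{i,k}$ is a submartingale, and $\Xi_{i,k}\le Cn^{p/2}$. Take $k_0=\lceil2p\log n\rceil$ iterations, all of which end before $2t_*$. Lemma F.3(a) gives
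$$\sum_i\mathbb E[\Xi_{i,\nu_i};\ \nu_i\le k_0]\ge n^{1-o(1)}.\tag{G.2}$$

Stops of the first kind contribute zero. For the third kind, note that there are only $n^{o(1)}$ grid times, so
$$\sum_i\max_{\text{grid }t}e_i(t)^2\le n^{1+o(1)}.\tag{G.3}$$
At such a stop, $\Xi_{i,\nu_i}\le C_Kn^{\beta(p-2)}e_i^2$ on $\Omega$. Up to a negligible event, such a stop also requires $\sigma\le3t_*$. The total contribution of these stops is therefore at most
$$n^{1+\beta(p-2)+o(1)}\,\mathbb P(\sigma\le3t_*)+o(1).$$
By (E.1) and (G.1), this is smaller than $n$ by a fixed power of $n$. So the successes account for (G.2).

On $\Omega$, Lemma B.1(ii) rules out a success at index $0$. A later success follows a good time at which $|v_i|<2Kn^\beta$. It therefore occurs before $\zeta$, and hence before $T_{\rm esc}$, with $|e_i|\ge n^\beta$ and $\Xi_{i,\nu_i}\le n^{p(\beta+\varepsilon)}$.

If $S$ denotes the number of successes, we obtain
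$$\mathbb E[S\mathbf 1_\Omega]\ge n^{1-p(\beta+\varepsilon)-o(1)}.\tag{G.4}$$
Successes occur at grid times, so $N_\beta\ge n^{-o(1)}S$ on $\Omega$. Let $p\downarrow\alpha$ and $\varepsilon\downarrow0$. ∎

**Proof of Theorem 3.1(ii) and (iii).** Suppose first that $\alpha<\infty$. By (G.3), $S\le n^{1-2\beta+o(1)}$ on $\Omega$. Together with (G.4), this gives $\mathbb P(\mathcal A_\beta)\ge n^{-(\alpha-2)\beta-o(1)}$. The constant $K$ does not depend on $\beta$. Applying Lemma F.3(b) and letting $\beta\uparrow1/2$ yields
$$\mathbb P(\mathcal E)\ge n^{1-\alpha/2-o(1)}.\tag{G.5}$$

Let $\theta^{[k]}$ be the confined process restarted from $\theta^0$ at time $kt_*$, with the same noise. By (3.1) and the maximal inequality,
$$\mathbb P\Big(\sup_{t\ge(k+1)t_*}|\theta(t)-\theta^{[k]}(t)|>1\Big)\le Cne^{-2\kappa t_*}.$$
This is negligible, so we may assume that these distances are at most $1$ for polynomially many $k$.

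The copies of $\mathcal E$ for $\theta^{[0]},\theta^{[3]},\theta^{[6]},\dots$ are independent. If $b>\alpha/2-1$, then by (G.5) one of them occurs before time $n^b$ with probability tending to one. In that case $T_{\rm esc}\le n^b$.

Now let $b<\alpha/2-1$, with $\alpha=\infty$ allowed. Choose $p<\alpha$ and $\varepsilon$ such that $b+1<p(1/2-2\varepsilon)$. By (E.1) and a union bound, with probability tending to one every copy started before $n^b$ satisfies $\Omega$ and $\sigma>3t_*$. Each of these copies stays within radius $1.1\varrho$ for time $3t_*$. Hence $T_{\rm esc}>n^b$, which proves (ii).

On the same event, Lemma B.2 applies to every copy at every integer time between $t_*$ and $2t_*$ after its start. By (3.1), the mean of $\Phi_d$ at those times is $\int\Phi_d\,d\pi_d+o(1)$. This proves (iii). ∎

## H Details of Applications and Special Cases

### H.1 Proof of Proposition 4.1

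**The assumptions.** Since $\delta>1$, the smallest singular value of $X$ stays bounded below after any one row is deleted. With $\tau<2$, this gives (a).

Write $v=\theta-\theta^*$. Condition (b) follows from
$$2|Xv|^2-2z^\top Xv\ge\tau(1+o(1))|Xv-z|^2,$$
which holds once $|v|/\sqrt d$ is large.

For (c), any $e_0>0$ is allowed. On a fixed set of $(1-\kappa)n$ rows, the minimal residual sum of squares is a multiple of a $\chi^2$ variable with $(1-\kappa)n-d$ degrees of freedom. It exceeds $cn$ with probability at least $1-e^{-cn}$. For small $\kappa$, a union bound covers all such sets. This gives (c) when $4e_0^2<c$.

**The kernel.** Here $\mathbb EJ(t)=e^{-tX^\top X}$. So $R_d(t)\to\int e^{-tx}\mu(dx)$, where $\mu$ is the Marchenko–Pastur law on $[(\sqrt\delta-1)^2,(\sqrt\delta+1)^2]$. The claim for SGD is Theorem 3.1(i).

For SGF, work in $L^2(\mu)$. Let $P$ be the projection onto the constant function $1$, and let $H$ be multiplication by $x$ plus $P$. Consider
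$$dV=-HV\,dt-\sqrt\tau\,PV\,dB .$$
Then $\langle1,V\rangle$ solves (C.2), and it equals $Y$ when $V(0)=1$. Define
$$A=\inf_{|\phi|=1}\frac{2\langle\phi,H\phi\rangle}{\langle1,\phi\rangle^4}.$$

**Lower bound on $\alpha$.** Put $\phi=V/|V|$ and $q=\langle1,\phi\rangle$. The drift of $|V|^p$, divided by $p|V|^p$, is
$$-\langle\phi,H\phi\rangle+\frac\tau2q^2+\frac{\tau(p-2)}2q^4\le-\langle\phi,H\phi\rangle\Big(1-\frac\tau2-\frac{\tau(p-2)}A\Big).$$
This is uniformly negative when $2\le p<A/\tau+2-A/2$.

**Upper bound on $\alpha$.** For even $p$, the tensor $\mathbb EV^{\otimes p}$ evolves under the bounded self-adjoint operator
$$-\sum_kH^{(k)}+\tau\sum_{k<l}P^{(k)}P^{(l)},$$
where superscripts indicate tensor factors. If $V(0)=\phi$ is a unit vector, Jensen's inequality for the spectral measure gives
$$\mathbb E\langle\phi,V(t)\rangle^p\ge\exp\Big(tp\Big[-\langle\phi,H\phi\rangle+\frac{\tau(p-1)}2\langle1,\phi\rangle^4\Big]\Big).$$
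This grows for some $\phi$ as soon as $p>A/\tau+1$.

If $p<\alpha$, on the other hand, Lemma D.2(a) and Duhamel's formula show that every solution decays in $L^p$. Taking the least even $p>A/\tau+1$ gives $\alpha\le A/\tau+3$.

**The constant.** Let $G(\gamma)=\int(x+\gamma)^{-1}\mu(dx)$. The minimum of $\langle\phi,(H+\gamma)\phi\rangle$ subject to $\langle1,\phi\rangle=1$ is $1+1/G(\gamma)$. Since $4ab=\min_{\gamma>0}(a+\gamma b)^2/\gamma$ for $a,b>0$,
$$A=\min_{\gamma>0}\frac{(1+1/G(\gamma))^2}{2\gamma}.$$
Put $u=1+1/G$. The Marchenko–Pastur equation $1/G=\gamma+\delta/(1+G)$ becomes $\gamma=(u-1)(u-\delta)/u$, with $u>\delta$. Minimizing $u^3/(2(u-1)(u-\delta))$ leads to $u^2-2(1+\delta)u+3\delta=0$, whose root above $\delta$ is the stated value. ∎

### H.2 Proof of Proposition 4.2

Write $\xi=\sqrt d\,x$ and $\theta=\sqrt d\,\vartheta$.

**Population inequalities.** Since $|\ell''|\le M$, the Hessian of $\mathcal R$ is Lipschitz uniformly in $d$. Choose $\varrho$ so that it is at least $\kappa_0/2$ on $\{|\vartheta-\vartheta_c|\le3\varrho\}$. If the labels are bounded, also keep this ball away from the origin.

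For small $\tau$, all unit vectors $v$, and all $\vartheta$ in the ball,
$$2\lambda_0+\mathbb E\big[(2\ell'-\tau\ell'^2)(\xi^\top v)^2\big]\ge\kappa_0/2 .$$
If in addition $|\vartheta-\vartheta_c|\ge\varrho$, then
$$2\langle\vartheta-\vartheta_c,\nabla\mathcal R(\vartheta)\rangle-\tau\,\mathbb E\ell^2\ge\kappa_0\varrho^2/2 .$$
Under either hypothesis on the labels, $\mathbb P(|\xi^\top\vartheta-y|\ge2e_0+1)$ is bounded below on the ball, for any fixed $e_0$.

**Uniform convergence.** Replace the indicator in the last probability by a Lipschitz function lying between it and the indicator in (c). All the corresponding empirical averages then have sub-exponential summands. For any fixed $\eta>0$ and large $\delta$, Bernstein's inequality puts them within $\eta$ of their means on an $\eta$-net of pairs $(\vartheta,v)$, with probability $1-e^{-cd}$. The net has at most $(C/\eta)^{2d}$ points.

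Since $\|n^{-1}\sum_i\xi_i\xi_i^\top\|\le C$, the averages are Lipschitz in $v$. All but the first are also Lipschitz in $\vartheta$.

For the first, moving $\vartheta$ by $\eta$ changes the bounded coefficient $2\ell'-\tau\ell'^2$ by more than $\sqrt\eta$ on at most $C\eta n$ samples. These samples contribute at most
$$C\sqrt\eta+\frac Cn\sum_i(\xi_i^\top v)^2\,\mathbf 1\{|\xi_i^\top v|>\eta^{-1/4}\}.$$
By Bernstein's inequality again, this is small on the net when $\eta$ is small.

Finally, replacing one slope changes the matrix in (2.2) by $O(1)$, while its lower bound is of order $\delta$. This proves Assumption 2.2.

**A steeper loss.** Fix $s'>\max(s,2/\tau)$, and add $(s'-s)\chi(r-y)$ to $\ell$. Here $\chi$ is smooth and odd with $0\le\chi'\le1$. It vanishes on $[-M',M']$ and has slope $1$ outside $[-M'-1,M'+1]$. The new asymptotic slope is $s'$.

As $M'\to\infty$, the left sides of the two population inequalities change by $o(1)$, uniformly on the ball. Choose $M'$ large, then $e_0$, and then $\delta$. ∎
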